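# On the prediction accuracy of block-wise ridge estimators in high dimensions: a short proof and a correction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Genetic risk scores are often built by fitting a ridge regression separately within each block of correlated variants. The main theorem of Zhao, Zheng and Zhu (2022) gives the limiting out-of-sample $R^2$ of this estimator. It is derived from a trace limit whose proof requires a long resolvent expansion. We compute both limits by short, self-contained arguments under the original assumptions, with general block covariances and only four moments. The prediction theorem turns out not to need the trace limit, which itself follows from a rank bound and the exchangeability of the subjects. Both results need correction as printed in the 2022 preprint: one term changes in each formula, and the stated penalty is not optimal. We prove the corrected statements and determine exactly when the printed formulas hold. We also prove that optimally tuned block-wise ridge is strictly less accurate than optimally tuned ordinary ridge.

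## 1 Introduction

Genome-wide association studies (GWAS) measure a trait together with a very large number of genetic variants. The covariance matrix of the variants, called the linkage disequilibrium (LD) pattern, is close to block-diagonal. Many prediction methods therefore adjust for dependence one block at a time.

Zhao, Zheng and Zhu (2022), henceforth ZZZ, studied the cost of this practice when block sizes are proportional to the sample size. Their analysis of the block-wise ridge estimator addresses two questions.

- How much do the discarded off-diagonal blocks of the sample covariance matrix contribute to resolvent traces? This is their Theorem 1.
- What is the limiting prediction accuracy, and which penalty maximizes it? This is their main result, Theorem 2.

Their proof of Theorem 1 truncates the data and expands the trace into $2K(K-1)$ sums, where $K$ is the number of blocks. A second moment is then split into seven index patterns, with up to four subjects removed from each resolvent. Theorem 2 is deduced from this calculation and from deterministic equivalents quoted from the literature.

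This paper replaces that argument by two observations. First, the only cross-block term in the prediction accuracy is, conditionally on one block, a quadratic form in the entries of another. Chebyshev's inequality evaluates it, so Theorem 1 is not needed. Second, the trace in Theorem 1 can be written with $n\times n$ matrices indexed by subjects. Replacing one subject changes each summand by a matrix of rank at most six, which controls the variance, and exchangeability gives the mean. We use no truncation, no complex analysis and no theorem of random matrix theory.

The printed statements cannot be proved unchanged. For $K\ge2$, the formula of Theorem 1 holds only if every block has limiting spectrum $\delta_1$. The formula of Theorem 2 always overstates the accuracy, and its optimality claim also fails. What we prove are the corrected theorems, with no added assumptions. These comments concern the March 2022 preprint; we have not checked the 2024 journal version. The separate results of ZZZ on reference panels and principal components are not treated here.

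Several ingredients are known. The one-block limits in Lemma 1 are due to Marchenko and Pastur (1967), Silverstein (1995) and Ledoit and Péché (2011). Dobriban and Wager (2018) applied them, with differentiation in the penalty, to ridge regression. We reprove them by the standard leave-one-out method, as in Bai and Zhou (2008) and Yaskov (2016). Concentration from rank bounds is also standard (Guntuboyina and Leeb, 2009), and Au et al. (2021) give a general theory of independent permutation-invariant matrices.

The idea that omitted predictors act as extra noise appears in Hastie et al. (2022), and it explains the corrected formula. The closest work on the estimator is that of Didisheim, Kelly and Malamud (2022) and Ruben and Pehlevan (2023). Both study the squared-error risk of ridge fits on groups of features, the former assuming vanishing third moments and the latter assuming Gaussian features.

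Section 2 describes the model. Section 3 states the results, Section 4 gives a numerical example, and Section 5 discusses the findings. All proofs are in the Appendix.

## 2 LD blocks and the block-wise estimator

### 2.1 Model setup

The training and testing samples follow
$$y=X\beta+\epsilon\in\mathbb R^n,\qquad y_z=Z\beta+\epsilon_z\in\mathbb R^{n_z},$$
where $\beta\in\mathbb R^p$ and $X,Z,\beta,\epsilon,\epsilon_z$ are independent. The conditions are those of ZZZ, except that $n_z$ need not be proportional to $p$.

**Condition 1.**

(a) $X=X_0\Sigma^{1/2}$ and $Z=Z_0\Sigma^{1/2}$. The entries of $X_0$ and $Z_0$ are i.i.d. with mean zero, variance one and finite fourth moment. The deterministic matrix $\Sigma$ has unit diagonal, and its eigenvalues lie in a fixed compact subinterval of $(0,\infty)$.

(b) $\Sigma=\operatorname{Diag}(\Sigma_1,\dots,\Sigma_K)$, where $K$ is fixed and $\Sigma_l$ is $p_l\times p_l$.

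(c) The empirical spectral distribution of $\Sigma_l$ converges weakly to $H_l$.

(d) As $n\to\infty$, we have $n_z\to\infty$ and $p_l/n\to\omega_l\in(0,\infty)$. We put $\omega=\sum_l\omega_l$.

It follows that $\int t\,dH_l(t)=1$. Since $\Sigma^{1/2}$ is block-diagonal, the column blocks $X_l=X_{0l}\Sigma_l^{1/2}$ of $X$ are independent.

**Condition 2.** The vector $\beta$ is supported on a given set of $m$ causal variants, and $m/p\to\gamma>0$.

**Condition 3.** The causal coordinates of $\sqrt p\,\beta$ and the coordinates of $\epsilon$ and $\epsilon_z$ are independent and centered, with bounded fourth moments. Their variances are the positive constants $\sigma_\beta^2$, $\sigma_\epsilon^2$ and $\sigma_{\epsilon_z}^2$, respectively.

The heritability is $h^2=\sigma_g^2/(\sigma_g^2+\sigma_\epsilon^2)$, where $\sigma_g^2=\gamma\sigma_\beta^2$. ZZZ use one heritability for both samples, so we state the results for $\sigma_{\epsilon_z}=\sigma_\epsilon$. The proof covers unequal noise variances as well.

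### 2.2 The estimator and its limiting parameters

Let
$$S=n^{-1}X^TX,\qquad S_l=n^{-1}X_l^TX_l,\qquad \Delta=S-\operatorname{Diag}(S_1,\dots,S_K).$$
For fixed penalties $\lambda_1,\dots,\lambda_K>0$, put $G_l=(S_l+\lambda_lI)^{-1}$ and $G=\operatorname{Diag}(G_1,\dots,G_K)$. The block-wise ridge estimator and its out-of-sample $R^2$ are
$$\hat\beta=n^{-1}GX^Ty,\qquad A_B^2=\frac{(y_z^TZ\hat\beta)^2}{\|y_z\|^2\,\|Z\hat\beta\|^2}.$$
ZZZ take a common penalty $\lambda_l=\lambda$.

For $\lambda>0$, let $a_l=a_l(\lambda)$ be the positive solution of
$$f_l(a):=a+\omega_l\int\frac{at}{at+\lambda}\,dH_l(t)=1. \tag{1}$$
Since $f_l(0)=0$ and $f_l'\ge1$, this solution exists, is unique, and is smooth in $\lambda$. With $g_l(t)=a_lt/(a_lt+\lambda)$, define
$$u_l(\lambda)=\int g_l\,dH_l,\qquad \phi_l(\lambda)=\omega_l\int t\,g_l(t)\,dH_l(t),\qquad v_l(\lambda)=-\phi_l'(\lambda).$$
Unless an argument is shown, these are evaluated at $\lambda_l$.

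For a common penalty, the three functions used by ZZZ are
$$R_1=\frac1\omega\sum_l\omega_l\int\frac{t\,dH_l(t)}{a_lt+\lambda},\qquad R_2=-R_1',\qquad R_3=\frac1\omega\sum_{l\ne k}\omega_l\omega_ku_lu_k .$$
They write $R_1$ and $R_2$ as normalized traces converging to these values, with $\dot a_l=-a_l'$. They write $u_l$ as $1-\lambda m_l(-\lambda)$, where $m_l(-\lambda)=\lim p_l^{-1}\operatorname{tr}G_l$; Lemma 1 confirms that the two agree. From the definitions,
$$\omega^{-1}\sum_l\phi_l=1-\lambda R_1,\qquad \omega^{-1}\sum_lv_l=R_1-\lambda R_2. \tag{2}$$

## 3 Prediction accuracy of the block-wise ridge estimator

We begin with the corrected trace limit.

**Theorem 1.** Assume Condition 1 and take a common penalty $\lambda>0$. Then $\operatorname{tr}(\Delta G\Sigma)=\operatorname{tr}(\Delta G^2\Sigma)=0$, and
$$p^{-1}\operatorname{tr}(\Delta G\Sigma\Delta G)=\frac1\omega\sum_{l\ne k}\omega_lu_l\,\phi_k+o_p(1). \tag{3}$$

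The limit printed in ZZZ is $R_3$, which has $\omega_ku_k$ in place of $\phi_k$.

The prediction theorem uses one more assumption of ZZZ. Write $\operatorname{tr}_mM$ for the sum of the diagonal entries of $M$ over the causal variants.

**Condition 4.** For $M=\Sigma GS$ and $M=SG\Sigma GS$, we have $\operatorname{tr}_mM/\operatorname{tr}M=\gamma+o_p(1)$.

This holds automatically when $m=p$.

**Theorem 2.** Assume Conditions 1–4, and let $\lambda_l^\circ=\omega/h^2-\omega_l$.

(a) We have $A_B^2=\mathcal A+o_p(1)$, where
$$\mathcal A=\frac{h^2N^2}{\omega D},\qquad N=\sum_l\phi_l,\qquad D=\sum_l\{\phi_l+(\lambda_l^\circ-\lambda_l)v_l\}.$$
For a common penalty $\lambda$, this reads
$$\mathcal A=\frac{(1-\lambda R_1)^2\,h^4}{(1-2\lambda R_1+\lambda^2R_2+\widetilde R_3)\,h^2+(R_1-\lambda R_2)\,\omega(1-h^2)}, \tag{4}$$
where
$$\widetilde R_3=\frac1\omega\sum_l(\omega-\omega_l)v_l .$$
At $\lambda^*=\omega(1-h^2)/h^2$, it equals $h^2(1-\lambda^*R_1)^2/(1-\lambda^*R_1+\widetilde R_3)$.

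(b) The limit $\mathcal A$ is maximized by $\lambda_l=\lambda_l^\circ$, and its maximum is
$$\mathcal A^\circ=\frac{h^2}{\omega}\sum_l\phi_l(\lambda_l^\circ).$$
In particular, if all $\omega_l$ are equal, the common penalty $\lambda^\circ=\lambda^*+\omega(1-1/K)$ is optimal, and $\mathcal A^\circ=h^2\{1-\lambda^\circ R_1(\lambda^\circ)\}$.

Formula (4) is that of ZZZ with $\widetilde R_3$ in place of $R_3$. They state that $\lambda^*$ is optimal. The additional amount $\lambda_l^\circ-\lambda^*=\omega-\omega_l$ arises because the regression on block $l$ sees the signal of all other blocks as noise.

For $K=1$ the printed and corrected statements coincide. The next result compares the formulas in every other case.

**Proposition 1.** Let $K\ge2$ and take a common penalty $\lambda>0$.

(a) The limit in (3) is at least $R_3$, with equality if and only if $H_l=\delta_1$ for every $l$.

(b) $\widetilde R_3>R_3$. Hence using $R_3$ in (4) strictly overstates the accuracy.

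The qualitative conclusion of ZZZ survives the correction. Let $\mathcal A_R^\circ$ be the maximum in Theorem 2(b) when all variants are treated as one block. This is the optimal limit for ordinary ridge regression.

**Corollary 1.** If $K\ge2$, then $\mathcal A^\circ<\mathcal A_R^\circ$.

## 4 Numerical example

Take $\Sigma=I$, $m=p$, $K=2$, $\omega_1=\omega_2=1$ and $h^2=4/5$. Then $\lambda^*=1/2$ and $\lambda^\circ=3/2$.

At $\lambda^*$, equation (1) gives $a_l=u_l=\phi_l=1/2$, and (15) below gives $v_l=1/3$. Thus $R_3=1/4$ and $\widetilde R_3=1/3$. At $\lambda^\circ$, equation (1) gives $\phi_l=1-a_l=(7-\sqrt{33})/4$.

| Quantity | Value |
|---|---|
| Printed limit at $\lambda^*$ | $4/15\approx0.267$ |
| True limit at $\lambda^*$ | $6/25=0.240$ |
| True limit at $\lambda^\circ$ | $(7-\sqrt{33})/5\approx0.251$ |

So $\lambda^*$ is not optimal, and no choice of penalties attains the printed value.

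## 5 Discussion

Each change of formula can be traced to one step in the supplement of ZZZ. In Step 1 of their proof of Theorem 1, a quadratic form containing an extra factor $\Sigma_l$ is given the same limit as the form without it. In their proof of Theorem 2, $\operatorname{tr}\{\Sigma(GS)(GS)^T\}$ is replaced by $\operatorname{tr}\{\Sigma(GS)^2\}$, although $GS$ is not symmetric.

The second step is also what makes their route long. It leads to a trace containing the resolvents of two different blocks. In the trace that prediction requires, both resolvents belong to the same block, and the other block enters only quadratically.

If the blocks have unequal sizes and a common penalty is imposed, that penalty should be chosen by maximizing the explicit function (4). We do not claim a closed form for this constrained maximizer.

## Appendix: Proofs

Throughout, $\|\cdot\|$ is the Euclidean or operator norm and $\|\cdot\|_F$ is the Frobenius norm. Constants $C$ do not depend on $n$.

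### A.1 Elementary bounds

If $\xi$ has independent centered coordinates with bounded fourth moments and $M$ is deterministic, then
$$\mathrm E\,\xi^TM\xi=\sum_jM_{jj}\mathrm E\xi_j^2,\qquad \operatorname{Var}(\xi^TM\xi)\le C\|M\|_F^2. \tag{5}$$
This holds because the variables $\xi_j^2$ and $\xi_j\xi_k$, $j<k$, are pairwise uncorrelated.

The Efron–Stein inequality (Boucheron, Lugosi and Massart, 2013, Theorem 3.1) states that a square-integrable function $f$ of independent variables satisfies $\operatorname{Var}f\le\frac12\sum_i\mathrm E(f-f^{(i)})^2$. Here $f^{(i)}$ is obtained by replacing the $i$th variable with an independent copy. Suppose that $F$ is a square matrix depending on $X$, and that replacing any one row of $X$ changes $F$ by a matrix of rank at most $r$. Since $|\operatorname{tr}M|\le\operatorname{rank}(M)\|M\|$, we obtain
$$\operatorname{Var}(\operatorname{tr}F)\le2r^2n\,\mathrm E\|F\|^2. \tag{6}$$

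Finally, we have
$$\|n^{-1/2}X_lG_l\|^2\le\lambda_l^{-1},\qquad \mathrm E\|S\|=O(n^{1/2}). \tag{7}$$
The first quantity equals $\|G_lS_lG_l\|$. For the second, if $x^T$ is a row of $X$, then $\mathrm E\|S\|_F^2\le n^{-1}\mathrm E\|x\|^4+\operatorname{tr}\Sigma^2=O(n)$.

### A.2 A single block

**Lemma 1.** Under Condition 1, the following limits hold in probability and in $L^1$:
$$n^{-1}\operatorname{tr}(S_lG_l)\to\omega_lu_l,\qquad n^{-1}\operatorname{tr}(\Sigma_lS_lG_l)\to\phi_l,\qquad n^{-1}\operatorname{tr}(\Sigma_lS_lG_l^2)\to v_l .$$

*Proof.* The three variables are bounded, so convergence in probability suffices. In this proof we drop the index $l$ from the matrices and the penalty. We write $\simeq$ for equality up to an error of $L^2$ norm $O(n^{-1/2})$.

Let $x_i^T$ be the $i$th row of the block, and put
$$G_{(i)}=(S-n^{-1}x_ix_i^T+\lambda I)^{-1},\qquad q_i=n^{-1}x_i^TG_{(i)}x_i\ge0.$$
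The matrix $G_{(i)}$ is independent of $x_i$, and $G_{(i)}-G$ has rank at most one and norm at most $1/\lambda$. By (5), for deterministic $M$ of bounded norm,
$$n^{-1}x_i^TMG_{(i)}x_i\simeq n^{-1}\operatorname{tr}(\Sigma MG).$$
Take $M=I$ and apply (6) to $F=\Sigma G$, with $r=2$. This gives $(1+q_i)^{-1}\simeq b$, where
$$b=\{1+n^{-1}\mathrm E\operatorname{tr}(\Sigma G)\}^{-1}\in(0,1].$$
Since $GS=I-\lambda G$, and $Gx_i=G_{(i)}x_i/(1+q_i)$ by the Sherman–Morrison formula,
$$n^{-1}\operatorname{tr}M-\lambda n^{-1}\operatorname{tr}(MG)=\frac1n\sum_{i=1}^n\frac{n^{-1}x_i^TMG_{(i)}x_i}{1+q_i}\simeq b\,n^{-1}\operatorname{tr}(\Sigma MG).$$
Choosing $M=(b\Sigma+\lambda I)^{-1}\Sigma^j$ with $j=0,1$ yields
$$n^{-1}\operatorname{tr}(\Sigma^jG)\simeq n^{-1}\operatorname{tr}\{(b\Sigma+\lambda I)^{-1}\Sigma^j\}=\omega_l\int\frac{t^j\,dH_l(t)}{bt+\lambda}+o(1). \tag{8}$$
The last error is uniform in $b\in[0,1]$, because the integrands are uniformly bounded and uniformly Lipschitz on the spectral interval.

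For $j=1$, take expectations in (8) and multiply by $b$. The result is $f_l(b)=1+o(1)$. Since $f_l'\ge1$, we get $b\to a_l$. Now (8) and $SG=I-\lambda G$ give the first two limits.

For the third, let $(s_j,e_j)$ be orthonormal eigenpairs of $S$. Then
$$n^{-1}\operatorname{tr}(\Sigma SG)=\sum_j\frac{w_j}{s_j+\lambda},\qquad w_j=n^{-1}s_j\,e_j^T\Sigma e_j\ge0. \tag{9}$$
This is a convex function of $\lambda$, so its derivative $-n^{-1}\operatorname{tr}(\Sigma SG^2)$ lies between its left and right difference quotients. For a fixed step, those quotients converge in probability to the quotients of $\phi_l$. Letting the step tend to zero finishes the proof. ∎

### A.3 Theorem 1 (trace limit)

The first two traces vanish because $\Delta$ has zero diagonal blocks, while $G$ and $\Sigma$ are block-diagonal. Expanding the third by blocks gives
$$\operatorname{tr}(\Delta G\Sigma\Delta G)=\sum_{l\ne k}\operatorname{tr}(P_lV_k),$$
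where
$$P_l=n^{-1}X_lG_lX_l^T=I-\lambda(n^{-1}X_lX_l^T+\lambda I)^{-1},$$
$$V_k=n^{-1}X_kG_k\Sigma_kX_k^T=(n^{-1}X_kX_k^T+\lambda I)^{-1}\,n^{-1}X_k\Sigma_kX_k^T.$$
We have $0\preceq P_l\preceq I$. By (7), $\mathrm E\|V_k\|^2\le C\,\mathrm E\|S\|=O(n^{1/2})$.

**Step 1: the variance.** Replacing one row of $X$ alters only one row and one column of each of $X_lX_l^T$, $X_kX_k^T$ and $X_k\Sigma_kX_k^T$. Inversion preserves the rank of a difference, so $P_lV_k$ changes by a matrix of rank at most six. By (6),
$$\operatorname{Var}\{n^{-1}\operatorname{tr}(P_lV_k)\}=O(n^{-1/2}).$$

**Step 2: the mean.** The subjects are exchangeable, so
$$\mathrm EP_l=\alpha I+\theta(\mathbf 1\mathbf 1^T-I),\qquad \alpha=n^{-1}\mathrm E\operatorname{tr}(S_lG_l),$$
for some scalar $\theta$. The eigenvalues $\alpha-\theta$ and $\alpha+(n-1)\theta$ lie in $[0,1]$, hence $|\theta|\le1/n$. Since $P_l$ and $V_k$ are independent,
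$$|\mathrm E\operatorname{tr}(P_lV_k)-\alpha\,\mathrm E\operatorname{tr}V_k|=|\theta|\,\big|\mathrm E(\mathbf 1^TV_k\mathbf 1-\operatorname{tr}V_k)\big|\le2\,\mathrm E\|V_k\|=o(n).$$

As $\operatorname{tr}V_k=\operatorname{tr}(\Sigma_kS_kG_k)$, the two steps and Lemma 1 give $n^{-1}\operatorname{tr}(P_lV_k)\to\omega_lu_l\phi_k$ in probability. Summing over $l\ne k$ and using $p/n\to\omega$ proves (3). ∎

### A.4 Theorem 2 (prediction accuracy)

All limits of random variables below are in probability. Theorem 1 is not used.

**Step 1: three traces.** Since $G$ and $\Sigma$ are block-diagonal, Lemma 1 gives
$$n^{-1}\operatorname{tr}(\Sigma GS)\to N,\qquad n^{-1}\operatorname{tr}(G\Sigma GS)\to\sum_lv_l. \tag{10}$$
The $l$th diagonal block of $S^2$ is $S_l^2+n^{-2}\sum_{k\ne l}X_l^TX_kX_k^TX_l$. Therefore
$$n^{-1}\operatorname{tr}(SG\Sigma GS)=\sum_ln^{-1}\operatorname{tr}(\Sigma_lS_l^2G_l^2)+\sum_{l\ne k}n^{-2}\operatorname{tr}(X_k^TU_lX_k),$$
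where $U_l=n^{-1}X_lG_l\Sigma_lG_lX_l^T$. The $l$th term of the first sum tends to $\phi_l-\lambda_lv_l$, because $S_l^2G_l^2=S_lG_l-\lambda_lS_lG_l^2$.

For the second sum, condition on $X_l$. Then $\operatorname{tr}(X_k^TU_lX_k)$ is a quadratic form in the entries of $X_{0k}$, with matrix $\Sigma_k\otimes U_l$. By (7), $\|U_l\|\le C$. By (5), the form has conditional mean $p_k\operatorname{tr}U_l$ and conditional variance at most $C\|\Sigma_k\|_F^2\|U_l\|_F^2=O(n^2)$. Since $n^{-1}\operatorname{tr}U_l\to v_l$, the $(l,k)$ term tends to $\omega_kv_l$. Thus
$$n^{-1}\operatorname{tr}(SG\Sigma GS)\to\sum_l\{\phi_l+(\omega-\omega_l-\lambda_l)v_l\}. \tag{11}$$

**Step 2: effects and training noise.** Put $\xi=(\sqrt p\,\beta^T,\epsilon^T)^T$. Then $\sqrt p\,\beta=L_0\xi$ and $\sqrt p\,\hat\beta=L_1\xi$, where
$$L_0=[\,I,\ 0\,],\qquad L_1=n^{-1/2}GX^T\,\big[\,n^{-1/2}X,\ \sqrt{p/n}\,I\,\big].$$
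By (7), $\|n^{-1/2}GX^T\|^2\le\sum_l\lambda_l^{-1}$. Hence
$$\|L_1\|^2\le C(1+\|S\|)=O_p(n^{1/2}),\qquad \|L_1\|_F^2\le C(\operatorname{tr}S+p)=O_p(n).$$
So for $i,j\in\{0,1\}$ we have $\|L_i^T\Sigma L_j\|_F\le C\|L_i\|\|L_j\|_F=o_p(p)$. Applying (5) conditionally on $X$ gives
$$\begin{aligned}
\beta^T\Sigma\beta&=\sigma_\beta^2\,m/p+o_p(1),\\
\beta^T\Sigma\hat\beta&=\sigma_\beta^2\,p^{-1}\operatorname{tr}_m(\Sigma GS)+o_p(1),\\
\hat\beta^T\Sigma\hat\beta&=\sigma_\beta^2\,p^{-1}\operatorname{tr}_m(SG\Sigma GS)+\sigma_\epsilon^2\,n^{-1}\operatorname{tr}(G\Sigma GS)+o_p(1).
\end{aligned}$$
Insert Condition 4, (10) and (11), and note that $\omega+\omega\sigma_\epsilon^2/\sigma_g^2=\omega/h^2$. We obtain
$$\beta^T\Sigma\beta\to\sigma_g^2,\qquad \beta^T\Sigma\hat\beta\to\sigma_g^2N/\omega,\qquad \hat\beta^T\Sigma\hat\beta\to\sigma_g^2D/\omega. \tag{12}$$
In particular, $\|\beta\|$ and $\|\hat\beta\|$ are $O_p(1)$. The Cauchy–Schwarz inequality also gives $\omega D\ge N^2>0$.

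**Step 3: the testing sample.** Given $(X,\beta,\epsilon)$, the pairs $((y_z)_i,(Z\hat\beta)_i)$ are independent. Their fourth moments are at most $C(1+\|\beta\|^4+\|\hat\beta\|^4)=O_p(1)$. By Chebyshev's inequality, their empirical second moments differ from the conditional expectations by $o_p(1)$. With (12), this yields
$$A_B^2=\frac{(\beta^T\Sigma\hat\beta)^2}{(\beta^T\Sigma\beta+\sigma_{\epsilon_z}^2)\,\hat\beta^T\Sigma\hat\beta}+o_p(1)\ \to\ \frac{\sigma_g^2}{\sigma_g^2+\sigma_{\epsilon_z}^2}\cdot\frac{N^2}{\omega D}.$$
This proves (a), and (4) follows by substituting (2).

The same use of Chebyshev's inequality gives $n^{-1}\|X\beta\|^2\to\sigma_g^2$ and $n^{-1}\|\epsilon\|^2\to\sigma_\epsilon^2$. So $h^2$ may be replaced in (4) by the empirical heritability $\|X\beta\|^2/(\|X\beta\|^2+\|\epsilon\|^2)$ used by ZZZ.

**Step 4: optimal penalties.** Let $s_{lj}$ and $w_{lj}$ be the numbers in (9) for block $l$. By the Cauchy–Schwarz inequality,
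$$\Big(\sum_{l,j}\frac{w_{lj}}{s_{lj}+\lambda_l}\Big)^2\le\sum_{l,j}\frac{w_{lj}(s_{lj}+\lambda_l^\circ)}{(s_{lj}+\lambda_l)^2}\cdot\sum_{l,j}\frac{w_{lj}}{s_{lj}+\lambda_l^\circ}.$$
By Lemma 1, the limit of this inequality is $N^2\le D\sum_l\phi_l(\lambda_l^\circ)$. Equality holds when $\lambda_l=\lambda_l^\circ$ for all $l$, since then $D=N$. This proves (b). ∎

### A.5 Proposition 1 and Corollary 1 (comparisons)

Put $\kappa_l=\lambda/a_l$, so that $g_l(t)=t/(t+\kappa_l)$. Then
$$\phi_l=\Phi_l(\kappa_l),\qquad\text{where}\quad \Phi_l(x)=\omega_l\int\frac{t^2}{t+x}\,dH_l(t). \tag{13}$$
Multiplying (1) by $\kappa_l$ and using $\int t\,dH_l=1$ gives
$$\kappa_l+\Phi_l(\kappa_l)=\lambda+\omega_l. \tag{14}$$
Let $d_l=\omega_l\int g_l^2\,dH_l$. Since $0<g_l<1$, equation (1) shows that $0<d_l<1$. Differentiating (13) and (14) in $\lambda$ gives $v_l=d_l\kappa_l'$ and $(1-d_l)\kappa_l'=1$. Hence
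$$v_l=\frac{d_l}{1-d_l}>d_l\ge\omega_lu_l^2. \tag{15}$$

*Proof of Proposition 1.* Because $\int t\,dH_k=1$ and $g_k$ is strictly increasing,
$$\phi_k-\omega_ku_k=\omega_k\int(t-1)\{g_k(t)-g_k(1)\}\,dH_k(t)\ge0,$$
with equality exactly when $H_k=\delta_1$. Every $u_l$ is positive, so (a) follows. For (b), inequality (15) gives
$$\omega\widetilde R_3=\sum_{l\ne k}\omega_kv_l>\sum_{l\ne k}\omega_l\omega_k\,\frac{u_l^2+u_k^2}{2}\ge\omega R_3.\qquad∎$$

*Proof of Corollary 1.* At the penalty $\lambda_l^\circ$, equation (14) reads $\kappa_l+\Phi_l(\kappa_l)=\omega/h^2$. When all variants form one block, the limiting spectrum is $\sum_l\omega_lH_l/\omega$, and the corresponding parameter $\kappa$ satisfies $\kappa+\sum_l\Phi_l(\kappa)=\omega/h^2$.

Since $K\ge2$, the convex function $x+\Phi_l(x)$ is below $\omega/h^2$ at $x=\kappa$. It is also below $\omega/h^2$ at $x=0$, where it equals $\omega_l$, and hence on all of $[0,\kappa]$. Thus $\kappa_l>\kappa$. Each $\Phi_l$ is strictly decreasing, so
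$$\mathcal A^\circ=\frac{h^2}{\omega}\sum_l\Phi_l(\kappa_l)<\frac{h^2}{\omega}\sum_l\Phi_l(\kappa)=\mathcal A_R^\circ.\qquad∎$$

## References

Au, B., Cébron, G., Dahlqvist, A., Gabriel, F. and Male, C. (2021) Freeness over the diagonal for large random matrices. *The Annals of Probability*, **49**, 157–179.

Bai, Z. and Zhou, W. (2008) Large sample covariance matrices without independence structures in columns. *Statistica Sinica*, **18**, 425–442.

Boucheron, S., Lugosi, G. and Massart, P. (2013) *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press.

Didisheim, A., Kelly, B. and Malamud, S. (2022) Deep regression ensembles. arXiv:2203.05417.

Dobriban, E. and Wager, S. (2018) High-dimensional asymptotics of prediction: ridge regression and classification. *The Annals of Statistics*, **46**, 247–279.

Guntuboyina, A. and Leeb, H. (2009) Concentration of the spectral measure of large Wishart matrices with dependent entries. *Electronic Communications in Probability*, **14**, 334–342.

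Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. J. (2022) Surprises in high-dimensional ridgeless least squares interpolation. *The Annals of Statistics*, **50**, 949–986.

Ledoit, O. and Péché, S. (2011) Eigenvectors of some large sample covariance matrix ensembles. *Probability Theory and Related Fields*, **151**, 233–264.

Marchenko, V. A. and Pastur, L. A. (1967) Distribution of eigenvalues for some sets of random matrices. *Matematicheskii Sbornik*, **72(114)**, 507–536.

Ruben, B. S. and Pehlevan, C. (2023) Learning curves for noisy heterogeneous feature-subsampled ridge ensembles. *Advances in Neural Information Processing Systems*, **36**. arXiv:2307.03176.

Silverstein, J. W. (1995) Strong convergence of the empirical distribution of eigenvalues of large dimensional random matrices. *Journal of Multivariate Analysis*, **55**, 331–339.

Yaskov, P. (2016) A short proof of the Marchenko–Pastur theorem. *Comptes Rendus Mathématique*, **354**, 319–322. arXiv:1506.04922.

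Zhao, B., Zheng, S. and Zhu, H. (2022) On block-wise and reference panel-based estimators for genetic data prediction in high dimensions. arXiv:2203.12003. Journal version: *The Annals of Statistics*, **52** (2024), 948–965.
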